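# Optimal View Graphs for Small-Noise Translation Synchronization on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately $n$ camera locations can be recovered from $m$ relative directions when both the weights and the view graph may be chosen. The cameras are uniform on the unit sphere. The directions carry independent isotropic noise of common variance $\sigma^2$, and the error is measured to first order in the noise. For average degree $k=2m/n\to\infty$, we show that the smallest mean squared error over all graphs is, with high probability,
$$(1+o(1))\,\sigma^2\Big(\frac{10}{n\log k}+\frac{19\log n}{3m}\Big).$$
When $k\gg\log n$, the $m$ closest pairs attain this value. When $k\gg\log n\log\log n$, an Erdős–Rényi graph of density $p$ loses a factor $(1+o(1))/p$. We also extend the lower bound, in a local minimax sense, to fixed smooth isotropic noise, arbitrary estimators and adaptively chosen pairs.

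## 1. Introduction

This paper concerns the statistical limits of translation synchronization, in which camera locations are computed from noisy directions along the edges of a view graph. He, Ruan and Huang [12] solve this problem with a weighted spectral method, and they find the weights that minimize its first-order error on a given graph. What remains to be improved is the graph.

Their experiments, with cameras sampled from a sphere, suggest that the graph matters. Geometric graphs give smaller errors than random graphs of the same size, despite having smaller spectral gaps. They attribute this to the trace of the pseudo-inverse of the connection Laplacian, but do not estimate that trace. This leaves open how large the gain is and whether another graph does better.

We answer both questions for this camera model, with sharp constants. Two obstructions limit every graph, and their contributions add. First, a camera has few close neighbors, so the information about its own location grows only logarithmically with its degree. Second, a smooth deformation turns a short edge by about as much as a long one. No choice of edges therefore controls smooth deformations at all scales without losing a factor $\log n$.

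We then show that these are the only obstructions once the average degree tends to infinity. For example, the best graph with $n^{1+\alpha}$ edges, $0<\alpha<1$, has asymptotically $1/\alpha$ times the first-order mean squared error of the complete graph.

Both obstructions persist at fixed noise, in a local minimax sense. Robust losses, learned weights and adaptive pair selection cannot remove them.

## 2. Related Work

Earlier work falls into three groups: recovery guarantees, error bounds for networks, and the techniques we use.

### 2.1. Translation synchronization

Uniqueness is governed by parallel rigidity [18]. Exact recovery from corrupted directions is known for convex programs on random graphs [11, 15]. The closest work is [12], whose Theorems 1 and 2 optimize the weights on a fixed graph. These results do not optimize the error over graphs.

### 2.2. Error bounds and graph design

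Laplacian pseudo-inverses give Cramér–Rao bounds for rotation synchronization [5]. For measurements of full differences, Barooah and Hespanha [3] show that the variance grows logarithmically with distance on graphs resembling a planar lattice. Their result gives orders of growth and restricts the graph. Our logarithmic term holds for every graph and has a sharp constant.

There are also scaling laws for cooperative ranging networks [19], and an analysis of one sensor with bearings to random anchors [13]. Edge selection has been treated as an optimization problem [1, 9] and studied experimentally for view graphs [14]. We know of no earlier determination of the optimal error for direction measurements.

### 2.3. Techniques

Testing against long-wavelength deformations is the idea behind Mermin's theorem on two-dimensional crystals [17]. The fixed-noise bound uses the van Trees argument [10]. Our comparison of a graph with a continuum energy follows [6, 7], and the coercivity it needs is a nonlocal Korn inequality in the spirit of [16]. Lemma 5 adapts the barrier method of [4]; see [8] for summands of higher rank and [1, 2] for unweighted selection. We prove the versions we need.

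## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Let $t_1,\dots,t_n$ be independent samples from the uniform probability measure $\mu$ on $S^2$. Write
$$d_{ij}=\|t_i-t_j\|,\qquad v_{ij}=(t_i-t_j)/d_{ij},\qquad P_{ij}=I_3-v_{ij}v_{ij}^T.$$
For a simple graph $G$ on the cameras, define the symmetric matrix $L_G\in\mathbb R^{3n\times3n}$ by
$$u^TL_Gu=\sum_{ij\in G}\frac{\|P_{ij}(u_i-u_j)\|^2}{d_{ij}^2}.\tag{1}$$
Its kernel contains the space $\mathcal N$ spanned by the three translations and $t=(t_i)$. The *risk* of $G$ is
$$R(G)=\tfrac1n\operatorname{Tr}L_G^\dagger$$
if $\ker L_G=\mathcal N$, and $\infty$ otherwise. Adding edges cannot increase the risk.

Up to normalization, this is the optimized stability score of [12]. Suppose the directions have independent circularly symmetric errors with mean squared sine $\sigma^2$. To first order, the error of the spectral method solves a weighted least squares problem whose residuals have covariances $\frac{\sigma^2}{2}d_{ij}^2P_{ij}$. By the Gauss–Markov theorem the best weights are $d_{ij}^{-2}$, as in [12, Theorem 2]. The mean squared error per camera is then $\frac{\sigma^2}{2}R(G)$. As in [12], the estimator does not constrain the cameras to the sphere.

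We seek the minimum of $R(G)$ over graphs with at most $m$ edges. The graph may depend on $t$.

### 3.2. Approach Overview

We test $L_G$ against single-camera motions and vector spherical harmonics, which gives a lower bound for every graph (Section 4.1). A Korn inequality shows that short edges attain it (Section 4.2). The same tools give the risk of random graphs (Section 4.3) and a bound at fixed noise (Section 4.4). Section 4.5 shows that cameras on a curve behave differently.

### 3.3. Notations

Throughout, $n\le m\le\binom n2$, $k=2m/n$, and
$$\rho(n,m)=\frac{20}{n\log k}+\frac{38\log n}{3m}.$$
Logarithms are natural, and $\Pi$ is the orthogonal projector onto $\mathcal N^\perp$. The letters $c,C$ denote positive absolute constants. A bound with a factor $1\pm o(1)$ holds *with high probability* (whp) if, for each fixed $\delta>0$, it holds with $1\pm\delta$ with probability tending to one.

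We use the matrix Chernoff inequality [20]. Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $B$, and let $0<\delta<1$. Then $\lambda_{\min}(S)\ge(1-\delta)\lambda_{\min}(\mathbb ES)$ and $\lambda_{\max}(S)\le(1+\delta)\lambda_{\max}(\mathbb ES)$, except with probability $2D\exp(-\delta^2\lambda_{\min}(\mathbb ES)/3B)$.

## 4. Approach

This section states our results. The proofs are in the supplementary material.

### 4.1. A Lower Bound for Every Graph

**Theorem 1.** *Whp, every graph $G$ with at most $m$ edges satisfies $R(G)\ge(1-o(1))\rho(n,m)$.*

*Proof:* See Section B.2. □

The first term of $\rho$ comes from single cameras and the second from smooth deformations. They balance when $k$ is of order $\log n\log\log n$.

### 4.2. Optimal Graphs

**Theorem 2.** *(a) If $k/\log n\to\infty$, then whp the graph of the $m$ closest pairs has risk $(1+o(1))\rho(n,m)$.*

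*(b) If $k\to\infty$, then whp the minimum risk over graphs with at most $m$ edges is $(1+o(1))\rho(n,m)$.*

*Proof:* See Section C.2. □

In particular, the complete graph has risk $(20+o(1))/(n\log n)$. Coming within a fixed factor $A>1$ of this requires $n^{1+1/A-o(1)}$ edges. Spectral sparsification [4] does not avoid this cost, because it increases the weights of the retained edges, while the weights in (1) are fixed by the noise.

### 4.3. Random Graphs

**Theorem 3.** *Let $G\sim G(n,p)$ be independent of $t$, with $np/\log n\to\infty$. Then whp*
$$R(G)=\frac{20+o(1)}{np\log(np)}.$$

*Proof:* See Section C.3. □

For $np\gg\log n\log\log n$, this is $(1+o(1))/p$ times the optimal risk for the same number of edges.

### 4.4. Arbitrary Estimators at Fixed Noise

Fix a positive, nonconstant $C^1$ function $\psi$ on $[-1,1]$ such that $\psi(v^Tv_0)$ is a $\mu$-density in $v$. When the locations are $t'$, querying a pair returns an independent unit vector with density $\psi(v^Tv_{ij}(t'))$. This model allows a fixed fraction of uniform outliers. Its Fisher information per tangent direction is
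$$\iota=\frac14\int_{-1}^1\frac{\psi'(s)^2}{\psi(s)}(1-s^2)\,ds.$$
A *procedure* queries at most $m$ distinct pairs, adaptively and possibly at random, and outputs $\hat t$. Its error after alignment is
$$\operatorname{err}(\hat t,t')=\frac1n\min_{s\in\mathbb R,\,b\in\mathbb R^3}\sum_i\|t'_i-s\hat t_i-b\|^2.$$
Let $\mathcal B(t)$ consist of the configurations $t'$ of distinct points in $\mathbb R^3$ with $\max_i\|t_i'-t_i\|\le(\log n)^2/\sqrt n$.

**Theorem 4.** *Whp over $t$, every procedure, even one that knows $t$, satisfies*
$$\sup_{t'\in\mathcal B(t)}\mathbb E_{t'}\operatorname{err}(\hat t,t')\ge(1-o(1))\,\rho(n,m)/\iota.$$

*Proof:* See Section B.3. □

### 4.5. Cameras on a Curve

On the sphere, logarithmic average degree suffices for risk $O(1/n)$. On a fixed smooth curve, this risk requires degree of order $n$.

**Proposition 1.** *Let $t_1,\dots,t_n$, $n>4$, be any distinct points on a curve. Suppose that each $t_j$ is within distance $d_{ij}^2/(2a)$ of the tangent line at each $t_i$. Then every graph with at most $m$ edges satisfies $R(G)\ge4a^2(1-4/n)^2/k$.*

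*Proof:* See Section B.4. □

The hypothesis holds for a circle of radius $a$, and with some $a>0$ for every compact embedded $C^2$ curve.

## 5. Comparison with Published Experiments

Theorems 2 and 3 give an asymptotic ratio $p^{-1/2}$ between the root mean squared errors of random and geometric graphs. The observed ratios below are computed from the spectral method's rows with 10% outliers in [12, Table 1].

| Density $p$ | $p^{-1/2}$ | Observed, $\sigma=0.01$ | Observed, $\sigma=0.03$ |
|---|---|---|---|
| 0.7 | 1.20 | 1.16 | 1.18 |
| 0.3 | 1.83 | 1.60 | 1.62 |

Those experiments use $n=100$, include outliers and report mean errors, so the comparison is only qualitative.

## 6. Conclusions and Limitations

We have found the smallest first-order error over all view graphs of growing average degree for uniform cameras on a sphere. When $k\gg\log n$, the closest pairs with the weights of [12] attain it, including the constant.

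The upper bounds are first order in the noise, and the optimal graphs are chosen using the locations. We do not construct an estimator that attains Theorem 4 at fixed noise. For bounded $k$ we prove only the lower bounds. The constants are derived for the uniform sphere with the same noise on every edge, and the $o(1)$ terms may decay slowly.

## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.*, 2021.

[2] H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.

[3] P. Barooah, J. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. arXiv:0904.2863.

[4] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[5] N. Boumal, A. Singer, P.-A. Absil, V. Blondel. Cramér–Rao bounds for synchronization of rotations. *Inf. Inference*, 2014.

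[6] D. Burago, S. Ivanov, Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory*, 2014.

[7] J. Calder, N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.*, 2022.

[8] M. de Carli Silva, N. Harvey, C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.

[9] A. Ghosh, S. Boyd, A. Saberi. Minimizing effective resistance of a graph. *SIAM Review*, 2008.

[10] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[11] P. Hand, C. Lee, V. Voroninski. ShapeFit: exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.*, 2018.

[12] Z. He, H. Ruan, Q. Huang. A robust translation synchronization algorithm. *3DV*, 2025.

[13] B. Huang, T. Li, B. Anderson, C. Yu. A statistically modelling method for performance limits in sensor localization. arXiv:1109.2984.

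[14] M. Im, J. B. Choi. Degree-equalized view-graph selection under tight pair budgets. arXiv:2611.07498.

[15] G. Lerman, Y. Shi, T. Zhang. Exact camera location recovery by least unsquared deviations. arXiv:1709.09683.

[16] T. Mengesha. Nonlocal Korn-type characterization of Sobolev vector fields. *Commun. Contemp. Math.*, 2012.

[17] N. D. Mermin. Crystalline order in two dimensions. *Phys. Rev.*, 1968.

[18] O. Özyeşil, A. Singer, R. Basri. Stable camera motion estimation using convex programming. arXiv:1312.5047.

[19] Y. Shen, H. Wymeersch, M. Win. Fundamental limits of wideband localization, Part II: cooperative networks. arXiv:1006.0890.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Supplementary Material

## A. Deformations of the Sphere

### A.1. Single cameras

Given $t_i$, the variable $d_{ij}^2$ is uniform on $[0,4]$. Hence the lengths of distinct pairs are pairwise independent. Put $M_i=\frac12(I_3+t_it_i^T)$, so that $M_i^{-1}$ has eigenvalues $1,2,2$. Since $t_i^Tv_{ij}=d_{ij}/2$,
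$$\mathbb E[P_{ij}\mid t_i,d_{ij}]=M_i+O(d_{ij}^2),\qquad \operatorname{Tr}(M_i^{-2}P_{ij})=5+\tfrac34d_{ij}^2.\tag{2}$$

### A.2. Vector fields

Write a field $U:S^2\to\mathbb R^3$ as $U(x)=f(x)x+a(x)$ with $a$ tangent. Norms of fields are taken in $L^2(\mu)$. Let $Y$ range over the real orthonormal spherical harmonics of degree $l$, and let $\lambda_l=l(l+1)$. The fields
$$Yx\quad(l\ge0),\qquad \nabla Y/\sqrt{\lambda_l},\qquad x\times\nabla Y/\sqrt{\lambda_l}\quad(l\ge1)$$
form an orthonormal basis $\{U_\alpha\}$. Let $V_l$ be the span of those of degree $l$. Let $\mathcal N_\infty$ be spanned by the field $x\in V_0$ and the constant fields, which lie in $V_1$.

The quadratic form
$$q(U)=\tfrac12\|\nabla f\|^2+\tfrac18\|\operatorname{div}a\|^2+\tfrac38\|\operatorname{curl}a\|^2-\tfrac14\|a\|^2$$
is diagonal in this basis. Its values $q_\alpha$ on the three types are $\lambda_l/2$, $(\lambda_l-2)/8$ and $(3\lambda_l-2)/8$. As $2+8+\frac83=\frac{38}3$,
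$$\sum_{\alpha:\,2\le l\le N}q_\alpha^{-1}=\tfrac{38}{3}\log(N^2)+O(1).\tag{3}$$

For a uniformly random pair $x,y$ at angle $\theta\in(0,\pi)$, let $P_{xy}$ project onto $(x-y)^\perp$, and define
$$\Phi_\theta(U)=\mathbb E\frac{\|P_{xy}(U(x)-U(y))\|^2}{\|x-y\|^2},\qquad \Gamma_\theta(U)=\mathbb E\frac{\|U(x)-U(y)\|^2}{\|x-y\|^2}.$$
Both forms are rotation invariant. By Schur's lemma, the spaces $V_l$ are orthogonal for both.

Rotations act orthogonally on the $2l+1$ basis fields of one type and degree. This gives an *addition formula*: summing either integrand over these fields, at any fixed pair of angle $\theta$, yields the sum of the corresponding expectations. Similarly, $\sum\|U_\alpha(x)\|^2=2l+1$ over these fields.

**Lemma 1.** *For $U\in V_l$:*

*(a)* $(1-(l+1)\theta)\sqrt{q(U)}-2\|U\|\le\sqrt{\Phi_\theta(U)}\le\sqrt{q(U)}+2\|U\|$.

*(b)* $\Gamma_\theta(U)\le\min\{(l+1)^2,\pi^2\theta^{-2}\}\|U\|^2$.

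*(c) If $U\perp\mathcal N_\infty$ and $r$ is below an absolute constant, then the average of $\Phi_\theta(U)$ over $\theta\in[r/4,r/2]$ is at least $c\min\{(l+1)^2,r^{-2}\}\|U\|^2$.*

*Proof:* Let $\gamma(s)$ be a uniformly random unit-speed great circle with unit normal $b$. Along it, write $U=f\gamma+g\gamma'+\beta b$. The functions $f$, $\beta$ and the Cartesian components of $U$ are trigonometric polynomials of degree at most $l+1$.

Use subscripts $\pm$ for evaluation at $s\pm\theta/2$. The operator $\delta f=(f_+-f_-)/(2\sin\frac\theta2)$ multiplies the $j$th Fourier coefficient by a number of modulus
$$s_j=\big|\sin\tfrac{j\theta}2\big|\big/\sin\tfrac\theta2\le\min\{|j|,\pi/\theta\}.$$
This proves (b).

The chord $\gamma_+-\gamma_-$ is parallel to $\gamma'(s)$. Projecting $U_+-U_-$ on $b$ and $\gamma(s)$ gives
$$\Phi_\theta(U)=\mathbb E\Big[(\delta\beta)^2+\big(\cos\tfrac\theta2\,\delta f-\tfrac12(g_++g_-)\big)^2\Big].\tag{4}$$
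The expression inside the second square differs from $\delta f$ by $\frac12\tan\frac\theta4\,(f_+-f_-)+\frac12(g_++g_-)$, which has $L^2$ norm at most $2\|U\|$. With $\nu_j=\mathbb E(|\hat f_j|^2+|\hat\beta_j|^2)$, we obtain
$$\Big|\sqrt{\Phi_\theta(U)}-\Big(\sum_{|j|\le l+1}s_j^2\nu_j\Big)^{1/2}\Big|\le2\|U\|.\tag{5}$$

We claim that $\sum j^2\nu_j=\mathbb E(f'^2+\beta'^2)$ equals $q(U)$. At a point of the sphere, average over the unit tangent $e=\gamma'$. The average of $f'^2$ is $\frac12|\nabla f|^2$. The average of $\beta'^2=\langle e^\perp,\nabla_ea\rangle^2$ is
$$\tfrac14|\nabla a|^2-\tfrac18(\operatorname{div}a)^2+\tfrac18(\operatorname{curl}a)^2.$$
Bochner's identity $\|\nabla a\|^2=\|\operatorname{div}a\|^2+\|\operatorname{curl}a\|^2-\|a\|^2$ proves the claim. Part (a) now follows from (5) and $(1-|j|\theta)|j|\le s_j\le|j|$.

For (c), the average of $s_j^2$ over $[r/4,r/2]$ is at least
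$$c\min\{j^2,r^{-2}\}\ge cj^2\min\{1,(r(l+1))^{-2}\}.$$
For $l\ge2$ we have $q(U)\ge c(l+1)^2\|U\|^2$. By (5), the average of $\Phi_\theta(U)$ is then at least $(c\min\{(l+1)^2,r^{-2}\}-4)\|U\|^2$. This proves (c) for $l$ above an absolute constant.

On each of the finitely many remaining spaces $V_l$, (4) converges as $\theta\to0$ to $\frac12\|\nabla f-a\|^2+q(a)$. This limit vanishes only if $a$ is the gradient of a degree-one harmonic and $\nabla f=a$, that is, if $U\in\mathcal N_\infty$. It is therefore positive definite on $V_l\cap\mathcal N_\infty^\perp$, and (c) follows. □

## B. Proofs of the Lower Bounds

Section B.1 constructs test vectors. Sections B.2 and B.3 apply them, and Section B.4 treats curves.

### B.1. Key Lemma

Let $\mathcal A$ index the basis fields with $\log n\le l\le\sqrt n/\log^3n$. Then $|\mathcal A|=O(n/\log^6n)$, and by (3),
$$\Lambda:=\sum_{\alpha\in\mathcal A}q_\alpha^{-1}=(\tfrac{38}3+o(1))\log n.$$
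Put $z_\alpha=n^{-1/2}(U_\alpha(t_i))_i\in\mathbb R^{3n}$.

Let $\xi=(\log k)^{-1/2}$. Call $i$ *separated* if $d_{ij}^2\ge\xi/n$ for all $j\ne i$. Let $X$ be block diagonal, with block $M_i^{-1}$ at each separated $i$ and zero elsewhere. The *test vectors* are the $z_\alpha$, $\alpha\in\mathcal A$, and the columns $x_1,\dots,x_{3n}$ of $X$.

If $k\le\sqrt{\log n}$, the first term of $\rho$ is negligible. In that case we omit $X$ and all terms involving it. Thus $k\to\infty$ whenever $X$ is used.

**Lemma 2.** *Whp the following hold.*

*(a) Every graph with at most $m$ edges satisfies*
$$\sum_{\alpha\in\mathcal A}q_\alpha^{-2}z_\alpha^TL_Gz_\alpha\le(1+o(1))\frac{m\Lambda}n,\qquad \operatorname{Tr}(XL_GX)\le(\tfrac54+o(1))n^2\log k.$$
*If each $P_{ij}$ in (1) is replaced by $I_3$, these bounds hold with an extra factor $C$.*

*(b) Suppose that $\Sigma\succeq0$ and numbers $A(x)\ge0$ satisfy $(y^Tx)^2\le A(x)\,y^T\Sigma y$ for every test vector $x$ and every $y\perp\mathcal N$. Then*
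$$\operatorname{Tr}\Sigma\ge(1-o(1))\Big(\frac{\Lambda^2}{\sum_\alpha q_\alpha^{-2}A(z_\alpha)}+\frac{25n^2}{\sum_sA(x_s)}\Big).$$

*Proof:* (a) By the addition formula, an edge of angle $\theta$ contributes $n^{-1}\sum_\alpha q_\alpha^{-2}\Phi_\theta(U_\alpha)$ to the first sum. Since $\min_{\mathcal A}q_\alpha\to\infty$, Lemma 1(a) bounds this by $(1+o(1))\Lambda/n$, uniformly in $\theta$. Without the projection, use Lemma 1(b).

For the second bound, sum over ordered pairs:
$$T=\sum_{i\ne j}d_{ij}^{-2}\,\mathbf 1[\xi/n\le d_{ij}^2\le k/n].$$
Its mean is at most $\frac14n^2\log(k/\xi)$. By pairwise independence its variance is $O(n^3/\xi)$. So $T\le(\frac14+o(1))n^2\log k$ whp. Edges with $d_{ij}^2>k/n$ have $d_{ij}^{-2}<n/k$. Hence (2) gives
$$\operatorname{Tr}(XL_GX)\le5(T+2mn/k)+\tfrac32m=5T+O(n^2).$$
Without the projection, the trace in (2) is replaced by $9$.

(b) Adjoin an orthonormal basis of $\mathcal N_\infty$ to $\{U_\alpha\}_{\alpha\in\mathcal A}$. The empirical Gram matrix of these fields has mean $I$. It is a sum of $n$ independent positive semidefinite matrices of trace $(|\mathcal A|+4)/n$, so by matrix Chernoff it is $I+o(1)$ in operator norm. Taking a Schur complement shows that the vectors $\Pi z_\alpha$ also have Gram matrix $I+o(1)$.

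Let $S$ project onto their span, and put $S'=\Pi-S$. Then $\operatorname{Tr}\Sigma\ge\operatorname{Tr}(S\Sigma)+\operatorname{Tr}(S'\Sigma)$. Taking $y=\Pi z_\alpha$ and using Cauchy–Schwarz,
$$\operatorname{Tr}(S\Sigma)\ge(1-o(1))\sum_\alpha\frac1{A(z_\alpha)}\ge\frac{(1-o(1))\Lambda^2}{\sum_\alpha q_\alpha^{-2}A(z_\alpha)}.$$
Pairing $x_s$ with the $s$th column of $S'$ and using Cauchy–Schwarz again,
$$(\operatorname{Tr}S'X)^2\le\operatorname{Tr}(S'\Sigma)\sum_sA(x_s).$$
Each camera fails to be separated with probability at most $\xi/4$, so $\operatorname{Tr}X=(5-o(1))n$ whp. Since $\|X\|\le2$ and $I-S'$ has rank $o(n)$, also $\operatorname{Tr}S'X=(5-o(1))n$. □

### B.2. Proof of Theorem 1

We may assume $\ker L_G=\mathcal N$. By Cauchy–Schwarz, Lemma 2(b) applies to $\Sigma=L_G^\dagger$ and $A(x)=x^TL_Gx$. Lemma 2(a) then gives
$$\operatorname{Tr}L_G^\dagger\ge(1-o(1))\Big(\frac{n\Lambda}m+\frac{20}{\log k}\Big)=(1-o(1))\,n\rho(n,m).\qquad\square$$

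### B.3. Proof of Theorem 4

Fix $t$ satisfying Lemma 2 and $\|\sum_it_i\|=o(n)$. We put a prior on
$$t_i'=t_i+U(t_i)+h_i,\qquad U=\sum_{\alpha\in\mathcal A}c_\alpha U_\alpha.$$

**The prior.** Start with independent $c_\alpha\sim N(0,\log n/(nq_\alpha))$. Define the seminorm
$$J(c)=\max\Big\{\frac{\sqrt n}{\log^2n}\max_i\|U(t_i)\|,\ \log n\,\max_{i\ne j}\frac{\|U(t_i)-U(t_j)\|}{d_{ij}}\Big\}.$$
By the addition formula and Lemma 1(b), each rescaled Gaussian vector in this maximum has second moment $O(\log^{-2}n)$. Hence $\Pr(J\ge\frac14)\le Cn^2e^{-c\log^2n}$.

Multiply the Gaussian density by $\varphi(J)^2$ and normalize. Here $\varphi$ equals $1$ on $[0,\frac14]$, equals $0$ beyond $\frac12$, and is linear in between. Moving $t'$ along $z_\alpha$ corresponds to $n^{-1/2}\partial/\partial c_\alpha$. The prior's Fisher information in this direction is $O(q_\alpha/\log n)$. Indeed, the Gaussian factor contributes this amount. The cutoff contributes $n^{-\omega(1)}$, because the derivatives of $J$ are polynomially bounded.

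If $X$ is used and $i$ is separated, give $h_i$ independent coordinates with density $\tau^{-1}\cos^2(\pi s/2\tau)$ on $[-\tau,\tau]$, where $\tau^2=1/(n\log^{3/4}k)$. Otherwise set $h_i=0$. The prior's information along each $x_s$ is $O(\tau^{-2})=o(n\log k)$.

The prior is supported in $\mathcal B(t)$. Since $\tau^2=o(\xi/n)$, there is a $\zeta=o(1)$ such that throughout its support
$$\|(t_i'-t_j')-(t_i-t_j)\|\le\zeta d_{ij}\quad\text{for all }i\ne j.\tag{6}$$

**The information inequality.** Put $\Delta=t'-t$. For a bounded statistic $\hat u$, let $\Sigma=\mathbb E(\hat u-\Pi\Delta)(\hat u-\Pi\Delta)^T$. For a test vector $x$, let $\mathcal S_x$ be the derivative, in the corresponding parameter direction, of the log joint density of parameters and data. Integration by parts gives
$$\mathbb E[y^T(\hat u-\Pi\Delta)\,\mathcal S_x]=y^Tx\qquad(y\perp\mathcal N).$$
So Lemma 2(b) applies with $A(x)=\mathbb E\mathcal S_x^2$.

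Given the past, the choice of the next pair does not depend on $t'$, and the score of its answer has mean zero. Therefore $A(x)$ is the prior's information plus the expected sum of the informations of the queried pairs. Write $x_{ij}$ for the difference between blocks $i$ and $j$ of $x$. By (6), the information of a pair is
$$\iota\,\frac{\|P_{ij}(t')x_{ij}\|^2}{d_{ij}(t')^2}\le\iota\,\frac{\|P_{ij}x_{ij}\|^2+C\zeta\|x_{ij}\|^2}{d_{ij}^2}.$$
Lemma 2(a) applies to every realization of the queried graph. The prior adds only $O(\Lambda/\log n)$ and $o(n^2\log k)$ to the two denominators in Lemma 2(b). Hence
$$\mathbb E\|\hat u-\Pi\Delta\|^2\ge(1-o(1))\,n\rho(n,m)/\iota.\tag{7}$$

**Alignment.** Center all configurations. Then $n\operatorname{err}(\hat t,t')=\|t'\|^2\sin^2\phi$, where $\phi$ is the angle between the lines through $\hat t$ and $t'$. Since $\|\Delta\|\le\log^2n$, the angle between $t'$ and $t$ is at most $\phi_0=2\log^2n/\sqrt n$. If $\hat t=0$, or its line is farther than $2\phi_0$ from that of $t$, replace $\hat t$ by $t$. This does not increase the error.

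Let $g(w)=\|t\|^2\Pi w/(w^Tt)$, so that $t+g(w)$ is the point of $t+\mathcal N^\perp$ on the line through $w$. As $\phi_0\to0$,
$$\|g(\hat t)-g(t')\|^2\le(1+o(1))\,n\operatorname{err}(\hat t,t').$$
Also $\|g(t')-\Pi\Delta\|=O(\|\Delta\|^2/\sqrt n)=O(\log^4n/\sqrt n)$. This is negligible in (7), because $n\rho\ge20/\log n$. Taking $\hat u=g(\hat t)$ in (7) bounds the error averaged over the prior, and hence its supremum. □

### B.4. Proof of Proposition 1

Let $\tau_i$ be the unit tangents, and let $X$ be block diagonal with blocks $\tau_i\tau_i^T$. The hypothesis says that $\|P_{ij}\tau_i\|\le d_{ij}/(2a)$. Thus $\operatorname{Tr}(XL_GX)\le m/(2a^2)$, while $\operatorname{Tr}(\Pi X)\ge n-4$. When $\ker L_G=\mathcal N$, Cauchy–Schwarz gives, for any symmetric $X$,
$$(\operatorname{Tr}\Pi X)^2\le\operatorname{Tr}L_G^\dagger\cdot\operatorname{Tr}(XL_GX).\tag{8}$$
The claim follows. □

## C. Proofs of Theorems 2 and 3

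Section C.1 states three lemmas. Sections C.2 and C.3 derive the theorems, and Section C.4 proves the lemmas.

### C.1. Key Lemmas

The first lemma isolates the contribution of single cameras.

**Lemma 3.** *Let $0<p\le1$, $0<r\le2$, $\kappa=np$, and $K=\kappa r^2/4\to\infty$. Join each pair with $1/\kappa\le d_{ij}^2\le r^2$ independently with probability $p$, and let $L$ be the matrix (1) of this graph. Put*
$$X=\frac{4}{\kappa\log K}\operatorname{diag}(M_i^{-1}),\qquad F=I-XL,\qquad W_i=\sum_{j\sim i}d_{ij}^{-2}.$$
*Then $\|F\|_{\rm F}^2=O_P(n/\log^2K)$ and $\|X\|^2\sum_iW_i^2=O_P(n)$. Whp, if $\ker L=\mathcal N$ and $u\sim N(0,L^\dagger)$, then*
$$\operatorname{Tr}L^\dagger\le\frac{(20+o(1))n}{\kappa\log K}+\mathbb E_u\|\Pi Fu\|^2.$$

The second is a discrete Korn inequality. Write $m_r=n^2r^2/8$.

**Lemma 4.** *For every sufficiently small fixed $\eta>0$ there are $\varepsilon\in(0,\eta]$ and $r_0>0$ with the following property. Suppose $r\le r_0$ and $nr^2/\log n\to\infty$. Then whp there exist:*

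- *a partition $T_1,\dots,T_n$ of $S^2$, with $T_i$ within distance $\varepsilon^2r$ of $t_i$ and $(1+\varepsilon)^{-1}\le n\mu(T_i)\le1+\varepsilon$;*
- *a linear map $u\mapsto\tilde u$ on $\mathbb R^{3n}$ with $u-\tilde u\in\mathcal N$,*

*such that, for every $u$, the field $U=\sum c_\alpha U_\alpha$ equal to $\tilde u_i$ on $T_i$ satisfies*
$$Q(u):=\sum_{i<j:\ \varepsilon r\le d_{ij}\le r}\frac{\|P_{ij}(u_i-u_j)\|^2}{d_{ij}^2}\ \ge\ m_r\sum_\alpha\omega_\alpha c_\alpha^2.$$
*Here $\omega_\alpha=(1-C\eta)q_\alpha$ if $1/\eta\le l+1\le\eta/r$, and $\omega_\alpha=c\min\{(l+1)^2,r^{-2}\}$ otherwise. In particular, $Q(u)\ge cnr^2\|\Pi u\|^2$.*

The third removes edges without reweighting.

**Lemma 5.** *Let $Z_1,\dots,Z_M\succeq0$ sum to $I_D$. Let $0<\varepsilon\le\frac1{10}$, and let $s$ be an integer with $D/\varepsilon^2\le s\le\varepsilon M$. Then some set of at most $s$ indices has $\sum Z_e\succeq(1-6\varepsilon)\frac sMI_D$.*

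### C.2. Proof of Theorem 2

Let $G_r$ join all pairs with $d_{ij}\le r$, and put $K=nr^2/4$. We first show that if $r\to0$ and $K/\log n\to\infty$, then whp
$$R(G_r)\le(1+o(1))\Big(\frac{20}{n\log K}+\frac{38\log n}{3m_r}\Big).\tag{9}$$

Fix $\eta$, and apply Lemma 3 with $p=1$ together with Lemma 4. For large $n$ we have $u^TLu\ge Q(u)$, so $\ker L=\mathcal N$ and $nR(G_r)\le\operatorname{Tr}L^\dagger$. Let $u\sim N(0,L^\dagger)$. We use the following fact: if $\|Aw\|^2\le w^TLw$ for all $w$, then $\operatorname{Cov}(Au)\preceq I$.

Split $U=U^{\rm lo}+U^{\rm hi}$ into degrees $l\le1/r$ and $l>1/r$. Averaging over each $T_i$ gives $\tilde u=u^{\rm lo}+u^{\rm hi}$. Since $\Pi F$ vanishes on $\mathcal N$,
$$\|\Pi Fu\|\le\|u^{\rm lo}\|+\|XLu^{\rm lo}\|+\|Fu^{\rm hi}\|.$$

**First term.** The low coefficients $c_\alpha$ have covariance at most $\operatorname{diag}(1/(m_r\omega_\alpha))$. The low degrees outside $1/\eta\le l+1\le\eta/r$ contribute $O(\log(1/\eta))$ to $\sum\omega_\alpha^{-1}$. By Jensen's inequality, (3) and $r^{-2}\le n$,
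$$\mathbb E\|u^{\rm lo}\|^2\le(1+\varepsilon)\,n\,\mathbb E\|U^{\rm lo}\|^2\le(1+C\eta)\frac{38\,n\log n}{3m_r}.$$

**Second term.** For $\|x-y\|\le2r$, the same covariance bound, the addition formula and Lemma 1(b) give
$$\mathbb E\|U^{\rm lo}(x)-U^{\rm lo}(y)\|^2\le\frac{Cr^2}{m_r}\sum_{l\le1/r}(2l+1)\le\frac C{m_r}.$$
Thus $\mathbb E\|u_i^{\rm lo}-u_j^{\rm lo}\|^2\le C/m_r$ on every edge. By Minkowski's inequality,
$$\mathbb E\|XLu^{\rm lo}\|^2\le\frac C{m_r}\|X\|^2\sum_iW_i^2=O_P(1/K).$$

**Third term.** We have $\|u^{\rm hi}\|^2\le2n\|U^{\rm hi}\|^2\le Cnr^2Q(u)/m_r\le(C/n)\,u^TLu$. So $\operatorname{Cov}(u^{\rm hi})\preceq(C/n)I$, and
$$\mathbb E\|Fu^{\rm hi}\|^2\le(C/n)\|F\|_{\rm F}^2=O_P(1/\log^2K).$$

The last two bounds are $o_P(1/\log K)$. Combine the three using $(a+b)^2\le(1+\eta)a^2+(1+\eta^{-1})b^2$, and substitute into Lemma 3. Since $\eta$ is arbitrary, (9) follows.

By pairwise independence, $G_r$ has $(1+o(1))m_r$ edges whp.

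**Part (a).** Fix $\delta\in(0,1)$ and choose $r$ so that $K=\min\{(1-\delta)k,\ n/\log n\}$. Whp $G_r$ has at most $m$ edges, so it is contained in the graph of the $m$ closest pairs. The right side of (9) is at most $(1+o(1))\rho/(1-\delta)$. When $K=n/\log n$, this holds because $\log K\sim\log k$ and the second term is negligible. Let $\delta\to0$ and use Theorem 1.

**Part (b).** By part (a) and passing to subsequences, we may assume $k=O(\log n)$. Choose $K=\log n\sqrt{\log\log n}$. The second term of (9) now dominates, and $n\ll m\ll m_r$.

Apply Lemma 5 on $\mathcal N^\perp$ to the edge terms of $L_{G_r}$, conjugated by $(L_{G_r}^\dagger)^{1/2}$, with $\varepsilon\to0$ slowly. It gives a subgraph $G$ with at most $m$ edges and
$$L_G\succeq(1-o(1))\frac m{m_r}L_{G_r}.$$
Hence $R(G)\le(1+o(1))\,38\log n/(3m)$. Theorem 1 completes the proof. □

### C.3. Proof of Theorem 3

Put $\kappa=np$ and $\xi=(\log\kappa)^{-1/2}$.

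For the lower bound, let $X$ be block diagonal, with block $M_i^{-1}$ if all edges at $i$ have $d_{ij}^2\ge\xi/\kappa$ and zero otherwise. A block is zero with probability at most $\xi/4$, so $\operatorname{Tr}\Pi X=(5-o(1))n$ whp.

The sum of $d_{ij}^{-2}\mathbf 1[d_{ij}^2\ge\xi/\kappa]$ over ordered adjacent pairs has mean at most $\frac14n\kappa\log(4\kappa/\xi)$ and variance $O(n\kappa^2/\xi)$. The graph has $O(n\kappa)$ edges whp. By (2), $\operatorname{Tr}(XL_GX)\le(\frac54+o(1))n\kappa\log\kappa$. Now apply (8).

For the upper bound, apply Lemma 3 with $r=2$ to the subgraph of $G$ with $d_{ij}^2\ge1/\kappa$. Separately, apply Lemma 4 with a fixed $\eta$ and the fixed radius $r_0$. Its form $Q$ has smallest eigenvalue $\Omega(n)$ on $\mathcal N^\perp$, and each of its edge terms has norm $O(1)$.

For large $n$ and conditionally on $t$, these terms occur in $L$ independently with probability $p$. By matrix Chernoff, $L$ has smallest eigenvalue $\Omega(\kappa)$ on $\mathcal N^\perp$ whp. Therefore
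$$\mathbb E_u\|\Pi Fu\|^2=O(\|F\|_{\rm F}^2/\kappa)=O_P\big(n/(\kappa\log^2\kappa)\big),$$
which is negligible in Lemma 3. □

### C.4. Proofs of the Lemmas in Section C.1

#### C.4.1. Proof of Lemma 3

Given $t_i$, the block $L_{ii}$ is a sum of $n-1$ independent terms. By (2), its mean is
$$\frac{(n-1)p}4\int_{1/\kappa}^{r^2}(M_i+O(s))\frac{ds}s=\frac\kappa4\big(M_i\log K+O(1)\big).$$
Moreover, $\mathbb E\sum_{j\sim i}d_{ij}^{-4}\le\kappa^2/4$. Up to constants, this bounds the variances of $L_{ii}$ and $W_i$, and also $\mathbb E\sum_{j\ne i}\|L_{ij}\|_{\rm F}^2$. Hence each block row of $F$ has expected squared norm $O(\log^{-2}K)$, and $\mathbb EW_i^2=O(\kappa^2\log^2K)$. Markov's inequality gives the first two claims.

Expanding $\Pi Fu=u-\Pi XLu$ gives
$$\mathbb E_u\|\Pi Fu\|^2=\operatorname{Tr}L^\dagger-2\operatorname{Tr}(\Pi X)+\operatorname{Tr}(\Pi XLX).$$
Since $XLX=X-FX$,
$$\operatorname{Tr}L^\dagger\le\mathbb E_u\|\Pi Fu\|^2+\operatorname{Tr}X+\|F\|_{\rm F}\|X\|_{\rm F}.$$
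Finally, $\operatorname{Tr}X=20n/(\kappa\log K)$, and the last term is $O_P(\operatorname{Tr}X/\log K)$. □

#### C.4.2. Proof of Lemma 4

The Voronoi cells of a maximal $(\varepsilon^2r/2)$-separated set have diameter at most $\varepsilon^2r$ and measure at least $c\varepsilon^4r^2$. By Chernoff's inequality and a union bound, whp every cell contains its expected number of cameras up to a factor $1+\varepsilon$. Dividing each cell equally among its cameras gives the sets $T_i$.

Consider the $L^2$ pairing between the step fields of the four generators of $\mathcal N$ and the fields $e_1,e_2,e_3,x$. Its matrix is $I_4+O(\varepsilon^2r)$, so it is invertible. There is thus a unique $\tilde u\in u+\mathcal N$ with $U\perp\mathcal N_\infty$, and it depends linearly on $u$.

Let $\bar\Phi(U)$ and $\bar\Gamma(U)$ be $4/r^2$ times the $\mu\otimes\mu$ integrals of the integrands of $\Phi_\theta$ and $\Gamma_\theta$ over
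$$2\varepsilon r\le\|x-y\|\le(1-\varepsilon)r.$$
If $x\in T_i$ and $y\in T_j$ form such a pair, then $t_i-t_j$ differs from $x-y$ by at most $\varepsilon\|x-y\|$, and $\varepsilon r\le d_{ij}\le r$. Comparing the integrands and integrating,
$$Q(u)=Q(\tilde u)\ge(1+\varepsilon)^{-2}m_r\big(\bar\Phi(U)-C\varepsilon\bar\Gamma(U)\big).\tag{10}$$

The forms $\bar\Phi$ and $\bar\Gamma$ integrate $\Phi_\theta$ and $\Gamma_\theta$ against $2r^{-2}\sin\theta\,d\theta$ on a subinterval of $[\varepsilon r,2r]$. This measure has mass $1-O(\varepsilon)$, and density at least $c/r$ on $[r/4,r/2]$. On $V_l\cap\mathcal N_\infty^\perp$, Lemma 1(b,c) therefore gives
$$\bar\Phi(U)\ge c\min\{(l+1)^2,r^{-2}\}\|U\|^2,\qquad \bar\Gamma(U)\le C\log(1/\varepsilon)\,\bar\Phi(U).$$
For $1/\eta\le l+1\le\eta/r$, Lemma 1(a) also gives $\bar\Phi(U)\ge(1-C\eta)q(U)$.

Both forms are bounded on $L^2$ and split over the $V_l$, so these estimates can be summed. Choose $\varepsilon$ with $\varepsilon\log(1/\varepsilon)\le\eta$ and substitute into (10). The last assertion follows from $\omega_\alpha\ge c$ and $\|U\|^2\ge\|\tilde u\|^2/(2n)\ge\|\Pi u\|^2/(2n)$. □

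#### C.4.3. Proof of Lemma 5

Put $\phi=\varepsilon M$ and $\delta=(1-5\varepsilon)/M$. For $A\succeq0$, let $b(A)<\lambda_{\min}(A)$ be the unique solution of $\operatorname{Tr}(A-bI)^{-1}=\phi$. Then $b(0)=-D/\phi\ge-\varepsilon s/M$.

Suppose that $A$ is the sum of the matrices selected so far and that $b=b(A)\le s/M$. We show that some unselected $Z$ has $b(A+Z)\ge b+\delta$. At most $s$ such steps give $b\ge(1-6\varepsilon)s/M$, which proves the lemma.

Let $B=A-(b+\delta)I$. Since $A-bI\succeq I/\phi$ and $\delta\phi\le\varepsilon$, we have $B\succ0$ and $\operatorname{Tr}B^{-1}\le2\phi$. The number
$$\Delta=\operatorname{Tr}B^{-1}-\phi=\delta\operatorname{Tr}\big(B^{-1}(A-bI)^{-1}\big)$$
satisfies $\delta\phi^2/D\le\Delta\le\delta\operatorname{Tr}B^{-2}$.

The unselected matrices sum to $(1-b-\delta)I-B\preceq I$. Also, each of $b$, $\delta$ and $2D/\phi$ is at most $\varepsilon$. Therefore
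$$\sum_{Z\text{ unselected}}\Big(\frac{\operatorname{Tr}(B^{-2}Z)}\Delta-\operatorname{Tr}(B^{-1}Z)\Big)\ge\frac{1-b-\delta-2D/\phi}\delta-2\phi\ge M\Big(\frac{1-3\varepsilon}{1-5\varepsilon}-2\varepsilon\Big)\ge M.$$
So some summand is at least $1$. For that $Z$, the Woodbury identity gives
$$\operatorname{Tr}(B+Z)^{-1}\le\operatorname{Tr}B^{-1}-\frac{\operatorname{Tr}(B^{-2}Z)}{1+\operatorname{Tr}(B^{-1}Z)}\le\phi.$$
Hence $b(A+Z)\ge b+\delta$. □
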